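\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\he}{\hat\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\ns}{\lfloor ns\rfloor}
\newcommand{\Op}{O_\prec}
\newcommand{\Os}{O_P^*}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{\bf Spurious change points in nonparametric autoregression -- the leverage term of the sequential residual process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel smoother fitted to a time series uses up its degrees of freedom unevenly in time. We ask whether the residual Kolmogorov--Smirnov test mistakes this for a change of the innovation distribution. To decide this we expand the unweighted sequential empirical process of residuals to second order, without assuming stationarity, mixing or recurrence. The new term is an explicit function times the cumulative leverage of the smoother. At a unit root it dominates: under the null hypothesis the statistic grows like the inverse bandwidth, and the rescaled process converges to a limit built from $\int_0^s dr/L(1,W(r))$, where $L$ is the local time of a Brownian motion $W$. The test then has asymptotic size one. Its size also tends to one for certain stationary series, and for the bandwidth $n^{-1/4}$ the second moment of the series is the exact threshold for polynomial divergence.
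\end{abstract}

\section{Introduction}

Suppose that a series follows a nonparametric autoregression, and that one wants to know whether the law of its innovations has stayed the same. A natural procedure compares the empirical distributions of the early and the late residuals. Such tests were studied for parametric time series by Bai (1994) and Koul (1996), and for nonparametric regression by Neumeyer \& Van Keilegom (2009). Selk \& Neumeyer (2013) treat heteroscedastic nonparametric autoregression. They show that the effect of estimation on the first $\ns$ residuals is proportional to $s$, so that it cancels from the comparison and the test is asymptotically distribution-free. Their null theory concerns stationary, exponentially mixing series, and uses weights that discard observations in thinly populated regions. In their simulations they omit the weights and take the bandwidth $c_n=n^{-1/4}$, and they suggest that the weights are needed only in the proofs. Later work, such as Mohr \& Neumeyer (2020) on marked residual processes and Neumeyer \& Selk (2024) on functional linear models, also concerns weakly dependent or independent data.

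There is a second effect of estimation which need not be proportional to $s$. A kernel smoother spends about one degree of freedom on each window of width $c_n$ that the path visits, however briefly it stays there. Residuals are therefore fitted more closely during excursions into unfamiliar regions than at other times. Can the test see this, and what does it then measure?

The closest earlier results are of two kinds. Portnoy (1986) and Mammen (1996) found that in linear models with $p$ parameters and independent errors the residual distribution has a bias which exceeds its stochastic fluctuation when $p^2/n\to\infty$. Our second-order term is the counterpart of that bias. Here, however, the design is generated by the innovations, the number of parameters is random, and what matters is how they are spread over time. On the other hand Ling (1998) and Lee \& Wei (1999) showed that a unit root in a \emph{parametric} autoregression changes the limit of the residual process, but not its order. Kernel estimators and specification tests for nonstationary series are treated by Karlsen \& Tj{\o}stheim (2001), Gao, King, Lu \& Tj{\o}stheim (2009) and Wang \& Phillips (2012), but we know of no limit theorem for the sequential empirical process of kernel residuals in that setting. The spurious breaks of Nunes, Kuan \& Newbold (1995) and Bai (1998) are caused by integrated errors. In our case the model is correct and its innovations are independent and identically distributed.

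We prove an expansion in which the cumulative leverage of the smoother appears explicitly. From it we derive the limit of the test process at a unit root, where the statistic is of order $1/c_n$. We also find the exact growth exponent for a family of stationary series. The main step is to replace each indicator by its conditional expectation given all other observations, past and future. The error is controlled by redrawing single observations, an idea familiar from work on algorithmic stability (Bousquet \& Elisseeff (2002)).

Section 2 introduces the statistic and section 3 contains the assumptions and the expansion. The consequences for the test are drawn in section 4, and section 5 covers the homoscedastic model. Section 6 lists what remains open. All proofs are in the appendix.

\section{Model, hypothesis and test statistic}

We observe $X_0,\dots,X_n$ from the model
\begin{description}
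\item[(AR)] \qquad $X_j=m(X_{j-1})+\sigma(X_{j-1})\e_j,\quad j\ge1$.
\end{description}
The null hypothesis of no change is in force throughout: the $\e_j$ are independent of each other and of $X_0$, and have a common distribution function $F$ with mean zero and variance one. For a kernel $K$ and a bandwidth $c_n$ put $K_i(x)=K((x-X_{i-1})/c_n)$, $S(x)=\sum_{i=1}^nK_i(x)$ and
\[
\hat m(x)=\frac{\sum_{i=1}^nK_i(x)X_i}{S(x)},\qquad
\hat\sigma^2(x)=\frac{\sum_{i=1}^nK_i(x)(X_i-\hat m(x))^2}{S(x)},\qquad
\he_j=\frac{X_j-\hat m(X_{j-1})}{\hat\sigma(X_{j-1})},
\]
with $0/0=0$. With all weights equal to one, the process of Selk \& Neumeyer (2013) is
\begin{equation}\label{T}
\hat T_n(s,t)=\frac1{\sqrt n}\bigg(\sum_{j=1}^{\ns}I\{\he_j\le t\}-\frac{\ns}n\sum_{j=1}^nI\{\he_j\le t\}\bigg),\quad s\in[0,1],\ t\in\R .
\end{equation}
The test rejects when $\|\hat T_n\|=\sup_{s,t}|\hat T_n(s,t)|$ exceeds a fixed critical value. Further let
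\[
h_j=\frac1{S(X_{j-1})},\qquad H_k=\sum_{j=1}^kh_j .
\]
Then $K(0)h_j$ is the leverage of observation $j$, that is, the weight of $X_j$ in its own fitted value. Thus $K(0)H_k$ counts the degrees of freedom spent on the first $k$ observations.

\section{A second-order expansion under the null hypothesis}

Our assumptions are as follows.
\begin{description}
\item[(K)] $K$ is a density that vanishes outside $[-1,1]$ and has a Lipschitz derivative on $\R$. Moreover $\int uK(u)\,du=0$ and $K(0)=\max K$.
\item[(C)] $c_n=n^{-\gamma+o(1)}$ for some $\gamma\in(0,1)$.
\item[(F)] All moments of $F$ are finite. It has a positive density $f$ which is eventually monotone in each tail, and $\log f$ has bounded continuous second and third derivatives.

\textit{Remark: This covers the standardized normal, logistic and skew-normal laws and finite normal mixtures. It implies that $f,f',f''$ decay faster than every power.}
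\item[(M)] $m$ and $\sigma$ have bounded continuous derivatives of orders one to three. Moreover $0<\inf\sigma\le\sup\sigma<\infty$ and $\sup_x(|m(x)|-|x|)<\infty$.

\textit{Remark: The chain may be positive recurrent, null recurrent or transient.}
\end{description}
Let $\mu_l=E[\e_1^l]$, $\kappa=\int K^2$, $\phi_t(u)=u+\frac t2(u^2-1)$ and
\begin{equation}\label{psi}
\psi(t)=\Big(\frac{K(0)}2(1+t^2)-\frac\kappa8(\mu_4+3)\Big)tf(t)+\frac\kappa2\Big(1+\mu_3t+\frac{\mu_4-1}4t^2\Big)f'(t).
\end{equation}
With the transition density $p(x,y)=f((y-m(x))/\sigma(x))/\sigma(x)$ define
\begin{gather*}
\lambda_k(x)=\sum_{i=1}^{k-1}p(X_{i-1},x),\qquad \rho_k(x)=\frac{c_n\lambda_k(x)}{1+c_n\lambda_n(x)},\\
U_k(t)=f(t)\sum_{i=1}^n\phi_t(\e_i)\int\rho_k(X_{i-1}+c_nu)K(u)\,du .
\end{gather*}
Roughly, $\rho_k(x)$ is the proportion of the visits near $x$ that occur before time $k$. For integers $z$ let $J_z=[z,z+1)$ and $\nu_z=\#\{0\le i<n:X_i\in J_z\}$, and put
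\[
R_n=\sqrt n+nc_n^2+\sum_z\Big(\sqrt{c_n\nu_z}+\frac{\nu_z}{(1+c_n\nu_z)^{3/2}}\Big).
\]
We write $Y_n=\Os(Z_n)$ if $Y_n/Z_n=O_P(n^\eta)$ for every $\eta>0$.

\begin{theo}\label{th1} In model (AR) with assumptions (K), (C), (F) and (M),
\[
\max_{k\le n}\ \sup_{t\in\R}\bigg|\sum_{j=1}^k\big(I\{\he_j\le t\}-F(t)\big)-U_k(t)-\psi(t)H_k\bigg|=\Os(R_n).
\]
Moreover $\max_k\sup_t|U_k(t)|=\Os(\sum_z\sqrt{\nu_z})$ and $H_n=\Os(\sum_z\min(\nu_z,1/c_n))$.
\end{theo}

\begin{rem}\rm If $\rho_k$ is replaced by $k/n$, then $U_k$ becomes the estimation term in Theorem 3.1 of Selk \& Neumeyer (2013), which cancels in (\ref{T}). The leverage term contributes $\psi(t)n^{-1/2}(H_k-\frac knH_n)$ to (\ref{T}). No choice of $F$ or $K$ makes $\psi$ vanish, because integration by parts gives
\begin{equation}\label{nonzero}
\int t\psi(t)\,dt=\tfrac12(1+\mu_4)\big(K(0)-\kappa\big)>0 .
\end{equation}
The inequality is strict since $K$ takes values strictly between $0$ and $K(0)$. $\blacksquare$
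\end{rem}

\section{Spurious change points}

We begin with the random walk. Let $W$ be a standard Brownian motion with jointly continuous local time $L(s,x)$. The function $L(1,\cdot)$ is positive exactly on the interior of the range of $W$ over $[0,1]$ (Ray (1963)). Define
\[
A(s)=\int_{\min W}^{\max W}\frac{L(s,x)}{L(1,x)}\,dx=\int_0^s\frac{dr}{L(1,W(r))},\qquad s\in[0,1].
\]
The two expressions agree by the occupation formula, and $A(1)=\max W-\min W$.

\begin{theo}\label{th2} Let $m(x)=x$ and $\sigma\equiv1$, and assume (K), (F) and (C) with $\frac16<\gamma<\frac12$. Then the process
\[
\frac{c_n}{\sqrt n}\sum_{j=1}^{\ns}\big(I\{\he_j\le t\}-F(t)\big),\qquad s\in[0,1],\ t\in\R,
\]
converges weakly in $\ell^\infty([0,1]\times\R)$ to $\psi(t)A(s)$.
\end{theo}

\begin{cor}\label{cor} Under the assumptions of Theorem \ref{th2},
\[
c_n\|\hat T_n\|\ \xrightarrow{\ \mathcal D\ }\ \sup_t|\psi(t)|\cdot\sup_s|A(s)-sA(1)| ,
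\]
and the limit is almost surely positive. For every fixed critical value the test rejects the true null hypothesis with probability tending to one.
\end{cor}

\begin{rem}\rm The result covers $c_n=n^{-1/4}$ and $c_n=n^{-1/5}$ and, by passing to subsequences, every bandwidth allowed in the null theory of Selk \& Neumeyer (2013). The residual distribution function is still consistent, at rate $1/(c_n\sqrt n)$. The time profile $A(s)-sA(1)$ of the false signal depends neither on $F$ nor on the kernel or bandwidth.

Restoring the original weights does not give a useful test for the random walk. They retain only the $N$ observations in an interval of polylogarithmic length, and $N=\Os(\sqrt n)$ because $X_j$ has a density of order at most $j^{-1/2}$. The weighted statistic is bounded by $\sqrt n(N/n)^2$ and tends to zero, whether or not the innovation law changes at a fixed fraction of the sample. $\blacksquare$
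\end{rem}

Nonstationarity is not needed for the effect. Consider the following chains of the type studied by Lamperti (1963):
\begin{equation}\label{lamp}
m(x)=x-\frac{\theta x}{1+x^2},\qquad\sigma\equiv1,\qquad\theta\ge0 .
\end{equation}

\begin{theo}\label{th3} Assume (K), (C) and (F).
\begin{itemize}
\item[\bf(i)] In model (\ref{lamp}) let $\alpha=1/(2\theta+1)$ satisfy $\frac14\le\gamma<\alpha<\frac12$. There is a stationary ergodic solution, it has $E|X_0|^q<\infty$ for $0<q<2\theta-1$, and
\[
\frac{\log\|\hat T_n\|}{\log n}\ \xrightarrow{\ P\ }\ \alpha+\gamma-\frac12\ >\ 0 .
\]
\item[\bf(ii)] Let $\gamma=\frac14$. In every model that satisfies (M) and $\sum_{j<n}X_j^2=O_P(n)$ we have $\|\hat T_n\|=\Os(1)$.
\end{itemize}
\end{theo}

\begin{rem}\rm For $c_n=n^{-1/4}$ part (i) applies to all $\theta\in(\frac12,\frac32)$. Hence for each $q<2$ there is a stationary series with normal innovations and finite $q$th moment for which the statistic diverges like a power of $n$. By part (ii) this is impossible for $q=2$. These examples lie outside the assumptions of Selk \& Neumeyer (2013) and do not contradict their theorems. $\blacksquare$
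\end{rem}

\section{The homoscedastic model}

Suppose that $\sigma$ is known to be constant and the residuals are $\he_j=X_j-\hat m(X_{j-1})$. After rescaling the data and the bandwidth we may take $\sigma\equiv1$.

\begin{theo}\label{th4} For these residuals Theorems \ref{th1}, \ref{th2}, \ref{th3} and Corollary \ref{cor} hold with $\phi_t(u)=u$ and $\psi(t)=K(0)tf(t)+\frac\kappa2f'(t)$.
\end{theo}

\section{Concluding remarks and outlook}

Besides changes of the innovation law, the unweighted test responds to the process $n^{-1/2}(H_k-\frac knH_n)$. This process can be computed from the data, so it can be inspected whenever a break is reported for a persistent series.

Our remainder contains $\sqrt n$ and a factor $n^\eta$. Theorem \ref{th3}(ii) therefore excludes polynomial divergence, but does not assert that the level is correct. We have not treated heavy-tailed innovations, unbounded $\sigma$ or kernels of unbounded support. The construction of a test that has the correct level and power against $n^{-1/2}$-alternatives both for stationary series and at a unit root is also left open here.

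\appendix

\section{Proofs: main results}

\subsection{Notation}

Write $c=c_n$ and $\cF_i=\sigma(X_0,\dots,X_i)$. The letter $C$ denotes constants. We condition on $X_0$ and may assume $|X_0|\le n$. An event is \emph{negligible} if its probability is $O(n^{-D})$ for every $D$. Following Erd\H os, Knowles \& Yau (2013) we write $Y\prec Z$ or $Y=\Op(Z)$ if $\{|Y|>n^\eta Z\}$ is negligible for every $\eta>0$, uniformly in all parameters. We write $Y\approx Z$ if $Y\prec Z$ and $Z\prec Y$. The conditional probability of a negligible event is $\Op(n^{-D})$ for every $D$, and such events are discarded without further comment.

Bounds of this kind hold simultaneously for polynomially many parameter values. Thus $\max_{i\le n^3}|\e_i|\prec1$, and by (M) only $|x|\le n^2$ needs to be considered. By means of a grid they also hold simultaneously in $x$ for sums whose Lipschitz constant is polynomially bounded.

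Choose $t_n=n^{o(1)}$ such that $P(|\e_1|>|t|)$, $(1+|t|)f(t)$ and $|\psi(t)|$ are at most $n^{-2}$ for $|t|\ge t_n$. Unless stated otherwise $t$ is deterministic and $|t|\le t_n$. Let $\lambda=\lambda_n$, $\delta(x)=(1+c\lambda(x))^{-1/2}$ and, as functions of $x$,
\[
M_0=\sum_{i=2}^n\big(K_i-E[K_i|\cF_{i-2}]\big),\quad M_1=\sum_{i=1}^nK_i\e_i,\quad M_2=\sum_{i=1}^nK_i(\e_i^2-1),\quad M=M_1+\frac t2M_2 .
\]
Then $U_k(t)=f(t)\int\lambda_k\delta^2M\,dx$ and $\lambda_k\delta^2=\rho_k/c$. With $e_i(x)=(X_i-m(x))/\sigma(x)$ put
\[
a=\frac1S\sum_{i=1}^nK_ie_i,\qquad b=\frac1S\sum_{i=1}^nK_i(e_i^2-1),\qquad\Delta=a+t\big(\sqrt{1+b-a^2}-1\big).
\]
Let $\delta_j$ and $\Delta_j$ be the values at $x=X_{j-1}$. If $\hat\sigma(X_{j-1})>0$, then $\he_j\le t$ is equivalent to $\e_j\le t+\Delta_j$. Let $S_j^\circ$, $M_j^\circ$, $\Delta_j^\circ$ be the values of $S$, $M$, $\Delta$ at $X_{j-1}$ when the summands $i=j$ and $i=j+1$ are omitted, with $\Delta_j^\circ=0$ if $S_j^\circ=0$. Define
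\[
\tau_j=t+\Delta_j^\circ+\frac{K(0)\phi_t(t)}{K(0)+S_j^\circ},\qquad r_j=\delta_j^3+c\delta_j+c^2 .
\]
The threshold $\tau_j$ is measurable with respect to $\cG_j=\sigma(X_i:i\ne j)$. Let $G_j$ and $g_j$ be the conditional distribution function and density of $\e_j$ given $\cG_j$. They depend only on $X_{j-1}$ and $X_{j+1}$.

\subsection{Proof of the expansion}

\pf{Theorem \ref{th1}} By Lemma \ref{occ}, $\delta\approx(1+c\nu_z)^{-1/2}$ on $J_z$. Hence $\sum_jr_j\prec R_n$, and the bound on $H_n$ follows from Lemma \ref{ker}(i). Since $|\rho_k|+|\rho_k'|\prec1$, integration by parts and Lemma \ref{av}(ii) give
\begin{equation}\label{Uz}
\int_{J_z}\lambda_k\delta^2M\,dx\prec\sqrt{1+\nu_z}.
\end{equation}
The integral vanishes unless $J_z$ or one of its neighbours is visited. The same holds for $M_1$ and $M_2$, which proves the bound on $U_k$ for all $t\in\R$.

By Lemma \ref{cond}, the sum of $G_j(t)-F(t)$ over odd $j$, and that over even $j$, are martingales with bounded increments. So they are $\Op(\sqrt n)$, and Lemmas \ref{ker}(ii) and \ref{smooth} yield
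\begin{equation}\label{red}
\sum_{j\le k}\big(I\{\he_j\le t\}-F(t)\big)=\sum_{j\le k}\big(G_j(\tau_j)-G_j(t)\big)+\Op(R_n).
\end{equation}
Taylor's formula with Lemmas \ref{ker}(iii) and \ref{cond} gives
\[
G_j(\tau_j)-G_j(t)=g_j(t)\delta_j^2M_j^\circ+g_j(t)Q_1(X_{j-1})+g_j'(t)Q_2(X_{j-1})+\Op(r_j),
\]
where
\[
Q_1=K(0)\phi_t(t)\delta^2-\delta^4\Big(MM_0+\frac t2M_1^2+\frac t8M_2^2\Big),\qquad Q_2=\frac12\delta^4M^2 .
\]

Fix $z$ with $c\nu_z\ge1$, put $d=(c\nu_z)^{-1/2}$, and let $\sum'$ run over the $j\le k$ with $X_{j-1}\in J_z$. The term of $R_n$ belonging to $z$ is of order $\varrho_z=1/d+d/c$, and $\varrho_z\ge c^{-1/2}$. On $J_z$ we have $\delta^2+|(\delta^2)'|\prec d^2$. Integration by parts and Lemma \ref{av}(iv) therefore give
\[
{\sum}'g_j(t)\delta_j^2M_j^\circ=f(t)\int_{J_z}\lambda_k\delta^2M\,dx+\Op(c^{-1/2}).
\]
Each $Q\in\{\delta^2,Q_1,Q_2\}$ satisfies $|Q|+c|Q'|\prec d^2$ on $J_z$. Cut $J_z$ into $O(1/c)$ intervals of length at most $c$ and integrate by parts on each, using Lemma \ref{av}(i). This gives
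\begin{align}
{\sum}'\big(g_j(t)Q_1+g_j'(t)Q_2\big)(X_{j-1})&=\int_{J_z}\lambda_k\big(f(t)Q_1+f'(t)Q_2\big)dx+\Op(d/c),\label{Q}\\
{\sum}'\delta_j^2&=\int_{J_z}\lambda_k\delta^2dx+\Op(d/c).\label{Hz}
\end{align}
The function $\lambda_k\delta^4$ and its derivative are $\Op(d^2/c)$. By Lemma \ref{av}(iii) and another integration by parts, each product $M_lM_{l'}$ in (\ref{Q}) can be replaced by $v_{ll'}\kappa c\lambda$ with error $\Op(c^{-1/2}+d/c)$. Now $c\lambda\delta^4=\delta^2-\delta^4$, $\int_{J_z}\lambda_k\delta^4\prec d/c$, and
\[
f(t)\Big(K(0)\phi_t(t)-\frac{\kappa t}2v_{11}-\frac{\kappa t}8v_{22}\Big)+\frac\kappa2f'(t)\Big(v_{11}+tv_{12}+\frac{t^2}4v_{22}\Big)=\psi(t).
\]
Together with (\ref{Hz}) and $h_j=\delta_j^2+\Op(r_j)$ we obtain
\[
{\sum}'\big(G_j(\tau_j)-G_j(t)-\psi(t)h_j\big)-f(t)\int_{J_z}\lambda_k\delta^2M\,dx\ \prec\ \varrho_z+{\sum}'r_j .
\]
If $c\nu_z<1$, the left side is $\Op(1+\nu_z)$ by (\ref{Uz}), and it vanishes unless $J_z$ or a neighbour is visited. These terms also add up to $\Op(R_n)$, because such a $z$ contributes at least $2^{-3/2}\nu_z$ to $R_n$ and every visited $J_z$ contributes at least $2^{-3/2}$. Summing over $z$ and using (\ref{red}) proves the expansion for fixed $k$ and $t$.

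It then holds simultaneously for all $k$ and for $t$ in a grid of mesh at most $n^{-2}$ in $[-t_n,t_n]$ that contains both endpoints. The sum of indicators is monotone in $t$, and $kF+U_k+\psi H_k$ has Lipschitz constant $\Op(n)$. This covers $|t|\le t_n$. For the remaining $t$ use monotonicity and the choice of $t_n$. \eop

\subsection{Proofs of the results on the test}

\pf{Theorem \ref{th2}} The residuals are invariant under shifts of the data, so let $X_0=0$. Then $\max_{j\le n}|X_j|=O_P(\sqrt n)$. The Cauchy--Schwarz inequality and Lemma \ref{thin}(iii) with $\theta=0$ give
\begin{equation}\label{sums}
\sum_z\sqrt{\nu_z}=O_P(n^{3/4}),\qquad\sum_{z:\,\nu_z\ge1}\nu_z^{-1/2}=\Os(n^{1/4}).
\end{equation}
Hence $R_n=\Os(n^{1/2}+n^{1-2\gamma}+n^{3/4-\gamma/2}+n^{1/4+3\gamma/2})$. For $\frac16<\gamma<\frac12$ all four exponents, and also $\frac23$, are smaller than $\frac12+\gamma$. By Theorem \ref{th1} it suffices to show that $\max_k\sup_t|U_k(t)|=\Os(n^{2/3})$ and that $cn^{-1/2}H_{\ns}$ converges weakly to $A(s)$.

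\emph{Regularity of $\lambda_k$.} Let $\chi$ be the characteristic function of $F$. The sequence
\[
e^{\mathrm iuX_k}-1-(\chi(u)-1)\sum_{j<k}e^{\mathrm iuX_j}
\]
is a martingale with variance $k(1-|\chi(u)|^2)\le k\min(1,u^2)$. Moreover $E\max_{k\le n}|e^{\mathrm iuX_k}-1|^2\le4n\min(1,u^2)$ and $|1-\chi(u)|\ge\min(1,u^2)/C$. By Doob's inequality
\[
E\max_{k\le n}\Big|\sum_{j<k}e^{\mathrm iuX_j}\Big|^2\le Cn(1+u^{-2}).
\]
The Fourier transform of $\lambda_k$ is $\chi(u)\sum_{j<k-1}e^{\mathrm iuX_j}$, and $f,f'\in L^2$. So Plancherel's theorem gives
\begin{equation}\label{reg}
E\max_{k\le n}\|\lambda_k(\cdot+y)-\lambda_k\|_2^2\le Cn|y|,\qquad E\max_{k\le n}\|\lambda_k'\|_2^2\le Cn .
\end{equation}

\emph{The first-order term.} We must bound $c^{-1}\int\rho_kM_l\,dx$ for $l=1,2$. Group the $J_z$ into blocks of length $\ell=\lceil n^{1/6}\rceil$, and let $\bar\rho_k\in[0,1]$ be the blockwise average of $\rho_k$. By (\ref{mart}), the integral of $M_l/c$ over a block is $\Op(\sqrt{1+N})$, where $N$ is the number of $X_i$, $i<n$, within distance one of the block. Only $O_P(\sqrt n/\ell)$ blocks contribute, so by Cauchy--Schwarz
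\[
\max_k\Big|c^{-1}\int\bar\rho_kM_l\,dx\Big|=\Os(n^{3/4}\ell^{-1/2})=\Os(n^{2/3}).
\]
For $w=\rho_k-\bar\rho_k$ we use the identity
\[
\rho_k(x)-\rho_k(y)=c\delta(x)^2\big(\lambda_k(x)-\lambda_k(y)-\rho_k(y)(\lambda(x)-\lambda(y))\big).
\]
It shows that $|w|+|w'|\le c\delta^2(D_k+D_n)$ inside each $J_z$, where
\[
D_k(x)=|\lambda_k'(x)|+\frac1\ell\int_{-\ell}^\ell|\lambda_k(x+y)-\lambda_k(x)|\,dy .
\]
By (\ref{reg}), $\max_k\|D_k\|_2=O_P(\sqrt{n\ell})$. Lemma \ref{av}(ii), integration by parts and $\delta^2\le\delta^{3/2}$ give
\[
c^{-1}\int_{J_z}wM_l\,dx\prec\sqrt{1+\nu_z}\int_{J_z}(|w|+|w'|)\,dx\prec\Big(\frac c{1+\nu_z}\Big)^{1/4}\int_{J_z}(D_k+D_n)\,dx .
\]
Sum over the visited $J_z$ and their neighbours, noting that $1+\nu_{z\pm1}\approx1+\nu_z$. By Cauchy--Schwarz and (\ref{sums}) the result is $\Os(c^{1/4}n^{1/8}\sqrt{n\ell})=\Os(n^{17/24-\gamma/4})$, uniformly in $k$. This is $\Os(n^{2/3})$.

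\emph{The leverage term.} By Donsker's theorem and the Skorokhod representation we may assume that $n^{-1/2}X_{\ns}\to W(s)$ uniformly, almost surely. Put $L_n(s,x)=n^{-1/2}\lambda_{\ns}(\sqrt nx)$. For a smooth density $\omega$ with compact support, $L_n(s,\cdot)*\omega$ converges in $L^2$, uniformly in $s$, to $\int_0^s\omega(\cdot-W(r))\,dr=L(s,\cdot)*\omega$. By (\ref{reg}), $E\sup_s\|L_n(s,\cdot+y)-L_n(s,\cdot)\|_2^2\le C|y|$. Shrinking the support of $\omega$ to the origin we conclude that
\begin{equation}\label{loc}
\sup_s\|L_n(s,\cdot)-L(s,\cdot)\|_2=o_P(1).
\end{equation}
Let $\mathcal R$ be the smallest interval containing all visited $J_z$. Apply (\ref{Hz}) where $c\nu_z\ge1$. On the other $O_P(\sqrt n)$ intervals $J_z\subset\mathcal R$, the sum and the integral in (\ref{Hz}) are both $\Op(1+\nu_z)$. Thus $H_k=c^{-1}\int_{\mathcal R}\rho_k\,dx+\Os(R_n)$, that is,
\[
\frac c{\sqrt n}H_{\ns}=\int_{\mathcal R/\sqrt n}\frac{L_n(s,x)}{(c\sqrt n)^{-1}+L_n(1,x)}\,dx+o_P(1)
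\]
uniformly in $s$. The integrand lies in $[0,1]$, $c\sqrt n\to\infty$, and the endpoints of $\mathcal R/\sqrt n$ converge to $\min W$ and $\max W$. On compact subintervals of $(\min W,\max W)$ the function $L(1,\cdot)$ is bounded away from zero. So by (\ref{loc}) the integral converges to $A(s)$ in probability, uniformly in $s$. \eop

\pf{Corollary \ref{cor}} The convergence follows from (\ref{T}) and the continuous mapping theorem, and $\psi\not\equiv0$ by (\ref{nonzero}). If $A$ were linear, the continuous function $r\mapsto L(1,W(r))$ would be constant. But it is positive at $r=0$ and vanishes at the time of the maximum of $W$. \eop

\pf{Theorem \ref{th3}} {\bf(i).} Let $V_q(x)=(1+x^2)^{q/2}$ and let $\mathcal P$ be the transition operator. Taylor's formula gives
\begin{equation}\label{lyap}
\mathcal PV_q(x)-V_q(x)=\frac q2\Big(q-\frac1\alpha+o(1)\Big)|x|^{q-2},\qquad|x|\to\infty .
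\end{equation}
As $p$ is positive and continuous, the chain is irreducible and aperiodic and compact sets are small. For $2<q<1/\alpha$ we have $\mathcal PV_q-V_q\le-(1+|x|^{q-2})/C$ outside a compact set. By the drift criterion (Meyn \& Tweedie (2009), Theorem 14.0.1) there is a stationary ergodic solution with $E|X_0|^{q-2}<\infty$.

\emph{Upper bounds.} For such $q$, optional stopping gives $P(\max_{j\le n}|X_j|\ge y\,|X_0)\le(V_q(X_0)+Cn)/y^q$. Hence $\max_{j\le n}|X_j|=\Os(n^\alpha)$. Further,
\[
\Big(\sum_z\sqrt{\nu_z}\Big)^2\le\sum_z\nu_z(1+|z|)^{q-2}\sum_{z:\,\nu_z\ge1}(1+|z|)^{2-q},
\]
and the first factor is $O_P(n)$. Letting $q\uparrow1/\alpha$ we get $\sum_z\sqrt{\nu_z}=\Os(n^{1/2}+n^{3\alpha/2})$. With Lemma \ref{thin}(iii) and $\gamma\ge\frac14$ it follows that
\[
R_n+\max_k\sup_t|U_k(t)|=\Os\big(n^{1/2}+n^{3\alpha/2}+n^{\alpha/2+3\gamma/2}\big),\qquad H_n=\Os(n^{\alpha+\gamma}).
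\]
The three exponents in the first bound are smaller than $\alpha+\gamma$. By Theorem \ref{th1} and (\ref{nonzero}) it remains to bound $\max_k|H_k-\frac knH_n|$ from below.

\emph{A long excursion.} Fix a small $\eta>0$. Let $y=n^{\alpha-\eta}$ and let $\xi$ be the first time at which $|X_j|\ge y$. Choose $q$ with $1/\alpha<q<1/(\alpha-\eta)$. By (\ref{lyap}) there is an $x_0$ with $\mathcal PV_q-V_q\ge1$ for $|x|\ge x_0$. Since $f>0$, the function $V=\max(V_q,V_q(x_0))$ satisfies $\mathcal PV-V\ge1/C$ everywhere. On $\{|X_0|<y\}$ optional stopping gives
\[
E[\xi\wedge n\,|X_0]\le C\,E[V(X_{\xi\wedge n})|X_0]\le C\big(y^q+E\max_{j\le n}|\e_j|^q\big)=o(n).
\]
Thus $P(\xi\le n/2)\to1$. Put $T=\lfloor n^{2\alpha-4\eta}\rfloor$. By Lemma \ref{thin}(i) and (ii), the points $X_\xi,\dots,X_{\xi+T-1}$ have modulus at least $y/2$, and each $J_z$ contains $\Op(\sqrt T)$ of them. By the moment bound, the number of all $i<n$ with $|X_i|\ge y/3$ is $\Os(ny^{2-1/\alpha})=\Os(n^{2\alpha+2\eta})$. Since $1/h_j\prec1+c\nu_z$ for $X_{j-1}\in J_z$,
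\[
\sum_{j=\xi+1}^{\xi+T}\frac1{h_j}=\Os\big(T+c\sqrt T\,n^{2\alpha+2\eta}\big)=\Os(n^{3\alpha-\gamma}).
\]
By Cauchy--Schwarz, $H_{\xi+T}-H_\xi\ge n^{\alpha+\gamma-9\eta}$ with probability tending to one. On the other hand $TH_n/n=\Os(n^{3\alpha+\gamma-1})$, which is of smaller order if $9\eta<1-2\alpha$. So $\max_k|H_k-\frac knH_n|\ge n^{\alpha+\gamma-10\eta}$ with probability tending to one. As $\eta$ was arbitrary, (i) follows.

{\bf(ii).} We have $(\sum_z\sqrt{\nu_z})^2\le C\sum_z\nu_z(1+z^2)=O_P(n)$. Splitting the sum at $|z|=n^{1/4}$ gives $\sum_z\min(\nu_z,1/c)\le3n^{1/4}/c+O_P(\sqrt n)$. Hence $R_n$, $U_k$ and $H_n$ are all $\Os(\sqrt n)$. \eop

\pf{Theorem \ref{th4}} Now $\Delta=a$. All proofs apply with $\phi_t(u)=u$ and $M=M_1$, and with the terms $\frac t2M_1^2$ and $\frac t8M_2^2$, which stem from the square root in $\Delta$, deleted. This gives the stated $\psi$. Instead of (\ref{nonzero}) we have $\int t\psi(t)\,dt=K(0)-\kappa/2>0$. \eop

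\section{Proofs: auxiliary results}

\subsection{Results}

The assumptions of Theorem \ref{th1} are in force.

\begin{lemma}\label{occ} Uniformly in $x$ and in intervals $J\subset[x-3,x+3]$ the following hold.
\begin{itemize}
\item[\bf(i)] $|\lambda_k'(x)|+|\lambda_k''(x)|\prec1+\lambda(x)$, and $1+\lambda(y)\approx1+\lambda(x)$ for $|y-x|\le3$.
\item[\bf(ii)] $1+\#\{i<n:X_i\in J\}\approx1+|J|\lambda(x)$. This remains true if both the count and the sum defining $\lambda$ are restricted to even $i$, or to odd $i$.
\item[\bf(iii)] $\#\{1\le i<n:X_{i-1}\in J,\ |X_i-X_{i-1}|\le2c\}\prec1+c|J|\lambda(x)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{ker}\
\begin{itemize}
\item[\bf(i)] $|M_l|+c|M_l'|\prec1/\delta$ for $l=0,1,2$, and likewise for the partial sums. Moreover $h_j\approx\delta_j^2$ and $h_j=\delta_j^2(1+\Op(\delta_j+c^2))$.
\item[\bf(ii)] $I\{\he_j\le t\}-I\{\e_j\le t+\Delta_j\}\prec r_j$, $\ \Delta_j\prec\delta_j+c^2$ and $t+\Delta_j-\tau_j\prec\delta_j^2$. On the event $|X_j-X_{j-1}|>c$ we also have $t+\Delta_j-\tau_j\prec\delta_j^2|\e_j-t|+r_j$.
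\item[\bf(iii)] $\tau_j-t=\delta_j^2M_j^\circ+K(0)\phi_t(t)\delta_j^2-\delta_j^4\big(MM_0+\frac t2M_1^2+\frac t8M_2^2\big)(X_{j-1})+\Op(r_j)$.
\item[\bf(iv)] Let the path $\tilde X$ have the law of $X$ and differ from $X$ in a bounded number of coordinates. Then $\delta/C\le\tilde\delta\le C\delta$. If $\tilde X_{j-1}=X_{j-1}$, then $|\tilde\Delta_j-\Delta_j|+|\tilde\tau_j-\tau_j|\prec\delta_j^2$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{cond} Let $\Gamma_j=\sup_u(g_j+|g_j'|+|g_j''|)(u)$. Then $E[\Gamma_j^q|\cF_{j-1}]\le C_q$ for all $q\ge1$, and in particular $\Gamma_j\prec1$. Moreover $E[G_j^{(l)}(t)|\cF_{j-1}]=F^{(l)}(t)$ for $l=0,1,2$.
\end{lemma}

\begin{lemma}\label{space} Let $x$ be deterministic and $\eta>0$. Outside a negligible event there are at most $n^{5\eta}$ indices $j\le n$ with $|X_{j-1}-x|\le2c$ and $|\e_j-t-\Delta_j|\le n^\eta\delta(x)^2$.
\end{lemma}

\begin{lemma}\label{smooth} $\sum_{j\le k}\big(I\{\e_j\le t+\Delta_j\}-G_j(\tau_j)\big)\prec R_n$.
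\end{lemma}

\begin{lemma}\label{av} Let $(\zeta_j,\bar\zeta)$ be one of the pairs $(1,1)$, $(g_j(t),f(t))$, $(g_j'(t),f'(t))$. Put $v_{01}=v_{02}=0$, $v_{11}=1$, $v_{12}=v_{21}=\mu_3$ and $v_{22}=\mu_4-1$. The following hold uniformly in intervals $J\subset J_z$, the last two on the event $c\nu_z\ge1$.
\begin{itemize}
\item[\bf(i)] $\sum_{j\le k}\zeta_jI\{X_{j-1}\in J\}-\bar\zeta\int_J\lambda_k\,dx\prec(1+|J|\nu_z)^{1/2}$.
\item[\bf(ii)] $\int_JM_l\,dx\prec c\sqrt{1+\nu_z}$ for $l=1,2$.
\item[\bf(iii)] $\int_J(M_lM_{l'}-v_{ll'}\kappa c\lambda)\,dx\prec c^{3/2}\nu_z+\sqrt{c\nu_z}$ for $l=0,1,2$ and $l'=1,2$.
\item[\bf(iv)] $\sum_{j\le k}g_j(t)M_j^\circ I\{X_{j-1}\in J\}-f(t)\int_J\lambda_kM\,dx\prec\sqrt c\,\nu_z$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{thin} In model (\ref{lamp}) with $\theta\ge0$ let $i_0\le n$, $1\le T\le n^2$ and $1\le Z\le n$ be deterministic integers.
\begin{itemize}
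\item[\bf(i)] $\max_{r\le T}|X_{i_0+r}-X_{i_0}|\prec\sqrt T$.
\item[\bf(ii)] For fixed $\eta>0$, on the event $|X_{i_0}|\ge n^\eta\sqrt T$ we have $\#\{r<T:X_{i_0+r}\in J_z\}\prec\sqrt T$.
\item[\bf(iii)] $\sum_{|z|\le Z,\ \nu_z\ge1}\nu_z^{-1/2}=\Os(\sqrt Z)$.
\end{itemize}
\end{lemma}

\subsection{Proofs}

For square integrable martingale differences $d_i$ put $\Sigma=\sum_i(d_i^2+E[d_i^2|\cF_{i-1}])$. Theorem 2.1 of Bercu \& Touati (2008) states that $P(|\sum d_i|\ge x,\Sigma\le y)\le2e^{-x^2/(2y)}$. If $E\Sigma$ is polynomially bounded, a union bound over dyadic $y$ gives
\begin{equation}\label{mart}
\sum_id_i\prec\sqrt\Sigma+n^{-D}\quad\mbox{for every }D.
\end{equation}
In particular, for polynomially many adapted $Y_i\in[0,1]$,
\begin{equation}\label{count}
1+\sum_iY_i\approx1+\sum_iE[Y_i|\cF_{i-1}].
\end{equation}

\pf{Lemma \ref{occ}} The function $u=1+\log(\|f\|_\infty/f)$ is at least one and has a bounded second derivative. Hence $(u')^2\le Cu$, and $\sqrt u$ is Lipschitz. Where $f\ge1/n$ we have $u\le C\log n$. Therefore, for bounded $|y-y'|$,
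\[
f(y)\le e^{C\sqrt{\log n}}f(y')+1/n,\qquad|f'|+|f''|\le Cuf\le C(f+1/n)\log n .
\]
Summing these inequalities over the terms of $\lambda_k$, or over those of one parity, gives (i). Part (ii) follows from (i) and (\ref{count}), because $P(X_i\in J|\cF_{i-1})=\int_Jp(X_{i-1},y)\,dy$. Part (iii) follows from (ii) and (\ref{count}), because $p$ is bounded. Uniformity in $J$ follows from monotonicity in $J$. \eop

\pf{Lemma \ref{ker}} The bounds on $M_l$ and $M_l'$ follow from (\ref{mart}) and Lemma \ref{occ}. We have $S=K_1+M_0+\int K((x-y)/c)\lambda(y)\,dy$. Since $\int uK(u)\,du=0$, Lemma \ref{occ}(i) gives
\begin{equation}\label{S}
S=\delta^{-2}+M_0+\Op(1+c^2\delta^{-2}).
\end{equation}
Where $K_i(x)\neq0$,
\[
e_i(x)=\e_i+(X_{i-1}-x)\frac{m'(x)+\sigma'(x)\e_i}{\sigma(x)}+\Op(c^2).
\]
So up to $\Op(c^2\delta^{-2})$, both $Sa-M_1$ and $Sb-M_2$ have the form $\sum_iK_i(x)(X_{i-1}-x)P_x(\e_i)$, with a polynomial $P_x$ whose coefficients are bounded. Centre first $P_x(\e_i)$, and then $K_i(x)(X_{i-1}-x)$ given $\cF_{i-2}$. The two martingales and the term $i=1$ are $\Op(c/\delta)$. What remains is a bounded multiple of $\int K((x-y)/c)(y-x)\lambda(y)\,dy\prec c^2\delta^{-2}$. Thus
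\begin{equation}\label{ab}
|Sa-M_1|+|Sb-M_2|\prec c/\delta+c^2/\delta^2 .
\end{equation}

Now let $x=X_{j-1}$ and fix $\eta>0$. By (\ref{S}), $\delta_j^2\prec h_j\le1/K(0)$. The quantities $a$ and $b$ are weighted averages of terms of size $\Op(1)$, also after summands are omitted. So $\Delta_j$ and $\tau_j$ are $\Op(1)$, and on $\{\delta_j>n^{-\eta}\}$ all remaining $\prec$-bounds hold trivially up to a factor $n^{3\eta}$. As $\eta$ is arbitrary, it suffices to consider $\delta_j\le n^{-\eta}$.

In that case $1/S=\delta^2(1-\delta^2M_0+\Op(\delta^2+c^2))$, which completes (i). With (\ref{ab}) we get
\[
(a,b)=(\delta^2-\delta^4M_0)(M_1,M_2)+\Op(r_j)\prec\delta_j+c^2 .
\]
In particular $\hat\sigma(x)>0$. Near the origin $\Delta$ is a smooth function of $(a,b)$, with
\[
\Delta=a+\frac t2b-\frac t2a^2-\frac t8b^2+\Op\big((|a|+|b|)^3\big),\qquad\nabla\Delta=\Big(1,\frac t2\Big)+\Op(|a|+|b|).
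\]
Omitting or altering boundedly many summands changes $S$, $Sa$, $Sb$ and the $M_l$ by $\Op(1)$. It therefore changes $a$, $b$ and $\Delta$ by $\Op(\delta_j^2)$, and (\ref{S}) and (\ref{ab}) persist when two summands are omitted. Altering one coordinate changes $\lambda$ by at most $\sup p$. This proves (iii), (iv) and the first three claims of (ii).

Finally, if $|X_j-X_{j-1}|>c$ then the summand $j+1$ vanishes. So $S=K(0)+S_j^\circ$ and
\[
(a,b)-(a^\circ,b^\circ)=\frac{K(0)}S\big((\e_j,\e_j^2-1)-(a^\circ,b^\circ)\big).
\]
Hence $\Delta_j-\Delta_j^\circ=K(0)\phi_t(\e_j)/S+\Op(r_j)$, which gives the last claim of (ii). \eop

\pf{Lemma \ref{cond}} Put $y(u)=m(X_{j-1})+u\sigma(X_{j-1})$ and $e(u)=(X_{j+1}-m(y(u)))/\sigma(y(u))$. Then $g_j(u)$ is proportional to $f(u)f(e(u))/\sigma(y(u))$. The first three derivatives of $e$ are $O(1+|e|)$ by (M). So (F) gives $|g_j^{(l)}(u)|\le C(1+|u|+|e(u)|)^6g_j(u)$ for $l\le3$. Since $\sup|g_j^{(l-1)}|\le\int|g_j^{(l)}|$,
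\[
\Gamma_j\le C\,E\big[(1+|\e_j|+|\e_{j+1}|)^6\,\big|\,\cG_j\big].
\]
The moment bound follows from Jensen's inequality and $\cF_{j-1}\subset\cG_j$. It allows us to differentiate the identity $E[G_j(t)|\cF_{j-1}]=F(t)$ twice. \eop

\pf{Lemma \ref{space}} Let $Q$ be the number of odd indices in question; even indices are treated in the same way. Fix $l$ and a set $B$ of $l$ odd indices. Let $\tilde X$ be a conditionally independent copy of $X$ given $(X_i)_{i\notin B}$. If all $j\in B$ are counted, then by Lemma \ref{ker}(iv)
\[
|\tilde X_{j-1}-x|\le2c\quad\mbox{and}\quad|\e_j-t-\tilde\Delta_j|\le Cn^\eta\tilde\delta(x)^2\qquad\mbox{for all }j\in B .
\]
No two indices in $B$ are adjacent. So given $\tilde X$ the $\e_j$, $j\in B$, are independent with densities $g_j\le n^\eta$. Summing over $B$ and applying Lemma \ref{occ}(ii) to $\tilde X$ we find, for large $n$,
\[
E\binom Ql\le1+E\Big[\Big(Cn^{2\eta}\,\tilde\delta(x)^2\,\#\{j\le n:|\tilde X_{j-1}-x|\le2c\}\Big)^l\Big]\le n^{4\eta l}.
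\]
Since $l$ is arbitrary, Markov's inequality finishes the proof. \eop

\pf{Lemma \ref{smooth}} Let $\Phi$ be the sum over odd $j$, and let $\cE$ be generated by the $X_i$ with even $i$. Given $\cE$, the $X_i$ with odd $i$ are independent, and the $G_j$ with odd $j$ are fixed. The sum over even $j$ is handled by exchanging the parities.

\emph{Fluctuation.} Obtain $\tilde X$ by redrawing one odd coordinate $X_i$ given all others. Apart from $j=i$, only those terms of $\Phi$ can change for which $X_{j-1}$ is within distance $c$ of one of the points $X_{i-1},X_i,\tilde X_i$. Near each of these points $x$ there are $\Op(\delta(x)^{-2})$ such $j$, and $\tau_j$ and $\Delta_j$ move by $\Op(\delta(x)^2)$ according to Lemma \ref{ker}(iv). So the terms $G_j(\tau_j)$ change by $\Op(1)$ in total. An indicator can change only if $\e_j-t-\Delta_j\prec\delta(x)^2$. By Lemma \ref{space}, applied on the grid $c\mathbb Z$, this happens $\Op(1)$ times.

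Hence $\Phi(X)-\Phi(\tilde X)\prec1$, and since $|\Phi|\le n$, every $L^q$ norm of this difference is $O(n^\eta)$ for every $\eta>0$. Starting from $\cE$, reveal the odd coordinates one at a time. The increments of the resulting Doob martingale are conditional expectations of such differences. Burkholder's inequality gives $\|\Phi-E[\Phi|\cE]\|_q=O(n^{1/2+\eta})$ for all $q$ and $\eta$, and so
\begin{equation}\label{fluct}
\Phi-E[\Phi|\cE]\prec\sqrt n .
\end{equation}

\emph{Conditional mean.} Since $G_j(\tau_j)=P(\e_j\le\tau_j|\cG_j)$, we have $|E[\Phi|\cE]|\le\sum_{j\ \rm odd}P(\Omega_j|\cE)$, where $\Omega_j$ is the event that $I\{\e_j\le t+\Delta_j\}\ne I\{\e_j\le\tau_j\}$. Fix an odd $j$, let $x=X_{j-1}\in J_z$, and put $t_0=(x-m(x))/\sigma(x)$. Let $\nu_z^e$ be the number of even $i<n$ with $X_i\in J_z$. The variable
\[
\bar\delta=\Big(1+c\nu_z^e+c\sum_{i<n\ \rm odd}p(X_{i-1},z)\Big)^{-1/2}
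\]
is $\cE$-measurable, and $\bar\delta\approx\delta_j$ by Lemma \ref{occ}(ii). We may thus use $\bar\delta$ in place of $\delta_j$ inside conditional probabilities.

On $\Omega_j$, Lemma \ref{ker}(ii) gives $\e_j-\tau_j\prec\delta_j^2$ and $\e_j-t\prec\delta_j+c^2$. If $|X_j-X_{j-1}|>c$, it then gives $\e_j-\tau_j\prec r_j$. Otherwise $|\e_j-t_0|\le Cc$, so that $\tau_j-t_0\prec c+\delta_j^2$. Conditioning first on $\cG_j$ we obtain, for each $\eta>0$,
\begin{equation}\label{Om}
P(\Omega_j|\cE)\prec r_j+\delta_j^2\,P(\Omega_j'|\cE),\qquad\Omega_j'=\{|\tau_j-t_0|\le n^\eta(c+\bar\delta^2)\}.
\end{equation}
By Lemma \ref{ker}(i) and (iii), $\tau_j-t=M(x)/S(x)+\Op(c+\delta_j^2)$. So on $\Omega_j'$ we have $t_0-t\prec n^\eta$ and
\begin{equation}\label{small}
\sum_iK_i(x)\big(\phi_t(\e_i)-(t_0-t)\big)\prec n^\eta(1+c\bar\delta^{-2}).
\end{equation}
Let $B$ be the set of odd $i\le n$ with $K_i(x)\ge K(0)/2$. It is $\cE$-measurable and contains $j$, and $1+c\nu_z^e\prec|B|$ by Lemma \ref{occ}(ii). Condition on all $X_i$ with $i\notin B$. This fixes every summand in (\ref{small}) except those with $i\in B$ or $i-1\in B$. By Lemma \ref{occ}(iii) only $\Op(1+c\bar\delta^{-2})$ of the latter are nonzero. Thus $\Omega_j'$ forces the sum $\sum_{i\in B}K_i(x)\phi_t(\e_i)$ of conditionally independent variables into a fixed interval of length $w'=n^{2\eta}(1+c\bar\delta^{-2})$.

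The Kolmogorov--Rogozin inequality (Rogozin (1961)) bounds the probability of this by $C(w'/w)|B|^{-1/2}$, provided that $w\le w'$ and each summand puts mass at most $\frac12$ on every interval of length $w$. This holds for $w=n^{-4\eta}$ and large $n$. Indeed, on $[-n^\eta,n^\eta]$ either $|\phi_t'|\ge\frac12$ or $|\phi_t''|\ge n^{-\eta}/2$. So the preimage of such an interval has measure at most $Cn^{-3\eta/2}$ there, while $g_i\le n^\eta$ and $P(|\e_i|>n^\eta|\cE)\le\frac14$. As $\eta$ is arbitrary, (\ref{Om}) becomes
\[
P(\Omega_j|\cE)\prec r_j+(\delta_j^2+c)(1+c\nu_z^e)^{-1/2}.
\]
There are $\nu_z^e\le\nu_z$ odd $j$ with $X_{j-1}\in J_z$, and $\nu(1+c\nu)^{-1/2}$ increases in $\nu$. Summation gives $E[\Phi|\cE]\prec R_n$, which with (\ref{fluct}) proves the lemma. \eop

\pf{Lemma \ref{av}} It suffices to treat deterministic $J$ with endpoints on a grid of mesh $n^{-3}$, because each cell of the grid contains $\Op(1)$ of the $X_i$. Put $J^+=[z-1,z+2]$. This interval contains $\Op(1+\nu_z)$ of the $X_i$.

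{\bf(i).} Define signed measures on $J$ by
\[
\int v\,d\pi_j=\zeta_jv(X_{j-1})I\{X_{j-1}\in J\}-\bar\zeta\int_Jv(x)p(X_{j-2},x)\,dx ,
\]
where the last term is absent for $j=1$. Then $\pi_j$ is $\cF_{j+1}$-measurable, and for $j\ge2$ it is centred given $\cF_{j-2}$ by Lemma \ref{cond}. Let $v_j$ be $\cF_{j-2}$-measurable functions that vanish outside a deterministic interval $J'$. Splitting the indices modulo three, (\ref{mart}) and Lemmas \ref{occ} and \ref{cond} give
\begin{equation}\label{pi}
\sum_{j\le k}\int v_j\,d\pi_j\prec\max_j\sup_J|v_j|\,(1+|J'|\nu_z)^{1/2}+n^{-D}.
\end{equation}
Part (i) is the case $v_j=I_J$.

{\bf(ii).} This follows from (\ref{mart}), since $\int_JK_i\,dx\le cI\{X_{i-1}\in J^+\}$.

{\bf(iii).} Write $M_l=\sum_id_{li}$ with $\cF_i$-martingale differences, so that $d_{0i}=K_{i+1}-E[K_{i+1}|\cF_{i-1}]$ for $i<n$ and $d_{0n}=0$. Let $M_{l,i}$ denote the partial sums. Then
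\[
M_lM_{l'}=\sum_id_{li}d_{l'i}+\sum_i\big(d_{li}M_{l',i-1}+d_{l'i}M_{l,i-1}\big).
\]
The integral of the last sum over $J$ is a martingale. On $J$ the partial sums are $\Op(\sqrt{c\nu_z})$. Further, $\int_J|d_{li}|\,dx$ is at most $c(1+\e_i^2)I\{X_{i-1}\in J^+\}$ for $l\ge1$, and at most $cI\{X_i\in J^+\}+cP(X_i\in J^+|\cF_{i-1})$ for $l=0$. By (\ref{mart}) the martingale is $\Op(c^{3/2}\nu_z)$.

For $l,l'\ge1$, two applications of (\ref{mart}) and Lemma \ref{occ}(i) show that on $J$
\[
\sum_id_{li}d_{l'i}=v_{ll'}\int K^2\Big(\frac{x-y}c\Big)\lambda(y)\,dy+\Op(\sqrt{c\nu_z})=v_{ll'}\kappa c\lambda+\Op(\sqrt{c\nu_z}+c^2\nu_z).
\]
For $l=0$ we have $\sum_i|d_{0i}d_{l'i}|\prec\sum_{i<n}K_i(K_{i+1}+c)\prec1+c^2\nu_z$ by Lemma \ref{occ}(ii) and (iii).

{\bf(iv).} Take $\zeta_j=g_j(t)$ and write out the sums over $i$ in $M_j^\circ$ and $M$, and the sum over $j$ in $\lambda_k=\sum_{j=2}^kp(X_{j-2},\cdot)$. The terms with $i\le j-2$ give $\sum_j\int v_j\,d\pi_j$ with $v_j=I_J\sum_{i\le j-2}K_i\phi_t(\e_i)$. This is $\Op(\sqrt{c\nu_z}\sqrt{\nu_z})$ by (\ref{pi}).

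The terms with $i\ge j+2$ give $\sum_i\phi_t(\e_i)Y_i(X_{i-1})$, where
\[
Y_i(y)=\sum_{j\le k\wedge(i-2)}\int K\Big(\frac{x-y}c\Big)\pi_j(dx).
\]
The function $Y_i$ is $\cF_{i-1}$-measurable, vanishes outside $J^+$, and is uniformly $\Op(\sqrt{c\nu_z})$ by (\ref{pi}). So this sum is a martingale, and it is $\Op(\sqrt c\,\nu_z)$ by (\ref{mart}).

There remain the terms with $|i-j|\le1$. Of these, $M_j^\circ$ contains only $i=j-1$, and by Lemma \ref{occ}(iii) their total is $\Op(c\nu_z)$. In the integral each $i$ with $X_{i-1}\in J^+$ contributes $\Op(c)$, which again gives $\Op(c\nu_z)$. \eop

\pf{Lemma \ref{thin}} The drift $\beta(x)=m(x)-x$ satisfies $|\beta(x)|\le\theta\min(1,1/|x|)$.

{\bf(i).} Single steps are $\Op(1)$, and sums of at most $T$ consecutive innovations are $\Op(\sqrt T)$. Along a stretch outside $[-\sqrt T,\sqrt T]$ the drift adds up to at most $\theta\sqrt T$. The claim follows by cutting the path at its first and last visit to this interval, if there are any.

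{\bf(ii).} Let $s_i\in\{-1,1\}$ be the sign of $m(X_i)-z$, and let $\ell_{i+1}=2(-s_i\e_{i+1}-|m(X_i)-z|)^+$. Then $|X_{i+1}-z|=|m(X_i)-z|+s_i\e_{i+1}+\ell_{i+1}$, which gives the discrete Tanaka formula
\begin{equation}\label{tan}
\Big|\,|X_{i+1}-z|-|X_i-z|-s_i\e_{i+1}-\ell_{i+1}\Big|\le|\beta(X_i)| .
\end{equation}
Sum this over $i_0\le i<i_0+T$. By (i) we have $|X_i|\ge\sqrt T$ for these $i$, and so $\sum\ell_{i+1}\prec\sqrt T$ by (i) and (\ref{mart}). On $\{X_i\in J_z\}$ we have $P(\ell_{i+1}\ge1|\cF_i)\ge1/C$. Now apply (\ref{count}).

{\bf(iii).} Fix $\eta>0$. As $f$ has monotone tails, $P(\ell_{i+1}>0|\cF_i)\le Cn^\eta p(X_i,z)+P(|\e_1|>n^\eta)$. Since $\ell_i\prec1$, (\ref{count}) and Lemma \ref{occ} give
\begin{equation}\label{ell}
\sum_{i<n}\ell_i\prec1+\nu_z .
\end{equation}
Let $1\le y\le Z$ be an integer and put $T=Zy$. We claim that
\begin{equation}\label{few}
E\,\#\{z:|z|\le Z,\ 1\le\nu_z\le y\}\le Cn^{3\eta}\sqrt{Zy}.
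\end{equation}
The $z$ with $|z|\le n^{3\eta}\sqrt T$ can be ignored. By (i) the same is true of those for which $J_z$ is first visited at time $n-T$ or later. For any other $z$ let $\xi$ be the time of the first visit. Put $w=n^{2\eta}\sqrt T$ and
\[
Y_r=n^\eta y+\sum_{i=\xi}^{\xi+r-1}s_i\e_{i+1}+\frac r{4w},\qquad0\le r\le T .
\]
By (i) we have $|\beta(X_i)|\le1/(4w)$ during these steps. If $\nu_z\le y$, then (\ref{tan}) and (\ref{ell}) give $Y_r\ge|X_{\xi+r}-z|\ge0$. Also $Y_r\le w$, by (\ref{mart}) and $y\le\sqrt T$. So if $\xi'$ denotes the exit time of $Y$ from $[0,w]$, truncated at $T$, then $\nu_z\le y$ implies $\xi'=T$.

Before time $\xi'$ the process $Y_r(2w-Y_r)$ has drift at most $-\frac12$. It starts below $2wn^\eta y$. At time $\xi'$ its expectation is at least $-Cwn^\eta$, because the overshoot is at most $1+\max_{r\le T}|\e_{\xi+r}|$. Optional stopping gives $E[\xi'|\cF_\xi]\le Cwn^\eta y$, and hence $P(\xi'=T|\cF_\xi)\le Cn^{3\eta}y/\sqrt T$. Summation over $|z|\le Z$ proves (\ref{few}).

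Applying (\ref{few}) for dyadic $y$ bounds the expected contribution of the $z$ with $\nu_z\le Z/2$ by $Cn^{3\eta}\sqrt Z\log n$. The other $z$ contribute at most $C\sqrt Z$. \eop

\section*{References}
\begin{description}
\item Bai, J. (1994). \textit{Weak convergence of the sequential empirical processes of residuals in ARMA models.} Ann. Statist. 22, 2051--2061.
\item Bai, J. (1998). \textit{A note on spurious break.} Econometric Theory 14, 663--669.
\item Bercu, B. \& Touati, A. (2008). \textit{Exponential inequalities for self-normalized martingales with applications.} Ann. Appl. Probab. 18, 1848--1869.
\item Bousquet, O. \& Elisseeff, A. (2002). \textit{Stability and generalization.} J. Mach. Learn. Res. 2, 499--526.
\item Erd\H os, L., Knowles, A. \& Yau, H.-T. (2013). \textit{Averaging fluctuations in resolvents of random band matrices.} Ann. Henri Poincar\'e 14, 1837--1926.
\item Gao, J., King, M., Lu, Z. \& Tj{\o}stheim, D. (2009). \textit{Specification testing in nonlinear and nonstationary time series autoregression.} Ann. Statist. 37, 3893--3928.
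\item Karlsen, H. A. \& Tj{\o}stheim, D. (2001). \textit{Nonparametric estimation in null recurrent time series.} Ann. Statist. 29, 372--416.
\item Koul, H. L. (1996). \textit{Asymptotics of some estimators and sequential residual empiricals in nonlinear time series.} Ann. Statist. 24, 380--404.
\item Lamperti, J. (1963). \textit{Criteria for stochastic processes II: passage-time moments.} J. Math. Anal. Appl. 7, 127--145.
\item Lee, S. \& Wei, C.-Z. (1999). \textit{On residual empirical processes of stochastic regression models with applications to time series.} Ann. Statist. 27, 237--261.
\item Ling, S. (1998). \textit{Weak convergence of the sequential empirical processes of residuals in nonstationary autoregressive models.} Ann. Statist. 26, 741--754.
\item Mammen, E. (1996). \textit{Empirical process of residuals for high-dimensional linear models.} Ann. Statist. 24, 307--335.
\item Meyn, S. \& Tweedie, R. L. (2009). \textit{Markov Chains and Stochastic Stability (Second Edition).} Cambridge University Press.
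\item Mohr, M. \& Neumeyer, N. (2020). \textit{Consistent nonparametric change point detection combining CUSUM and marked empirical processes.} Electron. J. Stat. 14, 2238--2271.
\item Neumeyer, N. \& Selk, L. (2024). \textit{Testing for changes in the error distribution in functional linear models.} arXiv:2411.04522.
\item Neumeyer, N. \& Van Keilegom, I. (2009). \textit{Change-point tests for the error distribution in nonparametric regression.} Scand. J. Statist. 36, 518--541.
\item Nunes, L. C., Kuan, C.-M. \& Newbold, P. (1995). \textit{Spurious break.} Econometric Theory 11, 736--749.
\item Portnoy, S. (1986). \textit{Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters.} Ann. Statist. 14, 1152--1170.
\item Ray, D. (1963). \textit{Sojourn times of diffusion processes.} Illinois J. Math. 7, 615--630.
\item Rogozin, B. A. (1961). \textit{An estimate for concentration functions.} Theory Probab. Appl. 6, 94--97.
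\item Selk, L. \& Neumeyer, N. (2013). \textit{Testing for a change of the innovation distribution in nonparametric autoregression: the sequential empirical process approach.} Scand. J. Statist. 40, 770--788. arXiv:1211.1212.
\item Wang, Q. \& Phillips, P. C. B. (2012). \textit{A specification test for nonlinear nonstationary models.} Ann. Statist. 40, 727--758.
\end{description}

\end{document}
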